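\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Non-Uniqueness for the Dead Oil Isotherm System\\
Below the Critical Integrability of the Control}
\author{Claude}
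\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the uniformly parabolic dead oil isotherm system in
dimension $n\ge2$, with smooth bounded coefficients and zero data. A
control in $L^{(n+2)/2}$ determines the state. Under an explicit
coupling condition we prove that, for every $1\le r<(n+2)/2$, each
control in a dense subset of $L^r$ has a continuum of bounded states,
classical except at one point, and that the adjoint system can be
unsolvable at such a control. If the total mobility is analytic or
strictly monotone, the coupling condition is also necessary for
non-uniqueness.
\end{abstract}


\section{Introduction}

The subject of this paper is the dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right)
 & \text{in } Q_T=\Omega\times(0,T),\\
\partial_t p-\dv\left(d(u)\nabla p\right)=f & \text{in } Q_T,\\
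u=p=0 & \text{on } \partial\Omega \text{ and at } t=0,
\end{cases}
\end{equation}
where $\Omega\subset\R^n$, $n\ge2$, is a smooth bounded domain. The
unknowns are the oil saturation $u$, measured from its value in the
undisturbed reservoir, and the global pressure $p$. The function
$\varphi$ accounts for capillarity, $g$ and $d$ are the oil mobility
and the total mobility, and the control $f$ describes injection and
production. Wells occupy a small part of a reservoir. One would
therefore like to admit concentrated controls, that is, to take a
small exponent $q_0$ in the cost
\begin{equation}
\label{eq:cf}
J(u,p,f)=\frac12\|u-U\|_{2,Q_T}^2+\frac12\|p-P\|_{2,Q_T}^2
+\frac{\beta_1}{2}\|f\|_{2q_0,Q_T}^{2q_0}
+\frac{\beta_2}{2}\|\partial_tf\|_{2,Q_T}^2 .
\end{equation}

For $n=2$, $q_0>1$ and $\beta_1,\beta_2>0$, Sidi Ammi and Torres
obtained existence and regularity of optimal solutions \cite{ST1} and
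necessary optimality conditions \cite{ST2}. Time-discrete and
stationary versions followed in \cite{ST3,SMT}. The argument of
\cite{ST2} rests on the unique solvability of the linearized and
adjoint systems. Here we find how far the integrability of $f$ can be
lowered before this property, and the uniqueness of the state itself,
are lost.

We assume throughout that the coefficients are smooth and bounded and
that the system is uniformly parabolic. Put $r_*=(n+2)/2$, so that
$2q_0=r_*$ means $q_0=1$ in the plane. Standard tools show that the
state, linearized and adjoint systems are uniquely solvable when
$f\in L^{r_*}$. Our main result, Theorem~\ref{thm:main}, is that
under the coupling condition (H2) below no smaller exponent will do.
For $1\le r<r_*$, each control in a dense subset of $L^r$ has a
continuum of bounded states in $W^{2,1}_r$. These controls belong to
weak $L^{r_*}$. Each of the states we construct is a limit of states
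of bounded controls, so approximation does not select one of them. At
one of these states the linearized system has a nontrivial kernel, and
the adjoint system of \cite{ST2} has no finite energy solution unless
$(U,P)$ lies in a certain hyperplane (Theorem~\ref{thm:adj}).

Condition (H2) involves no sign or size restriction. If $d$ is analytic
or strictly monotone, it fails only in three cases: $g(0)=0$; $d$ is
constant; or $\varphi'=c$ and $d=c+\mu g$ for constants $c,\mu$. (The
identities are required only between the zeros of $g$ nearest to $0$.)
In these cases the system decouples, and there is at most one state for
every $f\in L^1$. For such $d$ we thus classify the coefficients for
which uniqueness holds below $r_*$ (Corollary~\ref{cor:class}).

Our examples have finite cost \eqref{eq:cf} if $2q_0<r_*$ and either
$\beta_2=0$ or $n\ge7$. We do not claim that they minimize it. Whether
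the conditions of \cite{ST2} still hold at the minimizers when $q_0<1$
is left open; the examples show that, for $\beta_2=0$, this cannot be
deduced from solvability at all admissible triples.

Several kinds of counterexample are known for related equations.
Solutions of general parabolic systems can be singular \cite{SJ}, and
convex integration gives non-uniqueness when the flux is nonlinear in
the gradient \cite{MRS,Yan}. Non-uniqueness was recently proved for
degenerate cross-diffusion systems with segregated data
\cite{CJSY,EP}, for the Keller--Segel system with singular data
\cite{LP}, and for advection--diffusion with a prescribed rough drift
\cite{MS,CL}. System \eqref{P} is uniformly parabolic and triangular,
a structure known to favour regularity \cite{Amann}, and we know of no
earlier example for it.

We follow the strategy of Jia and \v{S}ver\'ak \cite{JS}, Vishik
\cite{Vishik}, and Albritton, Bru\'e and Colombo \cite{ABC}, which
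derives non-uniqueness from an unstable self-similar solution. The
difficulty is to find such a solution for all coefficients satisfying
(H2), when only one equation is forced. We show that small, rapidly
oscillating waves act on perturbations as an arbitrary drift. This
averaging is of the same type as the alpha effect \cite{FSS,CSV}, and
enlarging a set of generators by oscillation and convexification is an
idea from geometric control \cite{AS}. We then obtain an unstable drift
by prescribing an adjoint eigenfunction and solving for the drift.


\section{Preliminaries}

This section fixes the hypotheses and collects the positive results
against which the examples of \S\ref{sec:MR} are measured. The methods
used in it are classical.

\subsection{Notation and Functional Spaces}

We write $a=\varphi'$, and we denote by $I$ the component of
$\{g\ne0\}$ containing $0$, with $I=\emptyset$ if $g(0)=0$. Our
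hypotheses are:
\begin{description}
\item[(H1)] $a,g,d\in C^\infty(\R)$ are bounded together with each of
their derivatives, $\inf a>0$ and $\inf d>0$.
\item[(H2)] There is a point of $I$ at which $d'\neq0$ and at least one
of $a'$ and $\left((d-a)/g\right)'$ is nonzero.
\end{description}
Hypothesis (H1) is always in force. (In \cite{ST2} the two-sided bound
is printed for $\varphi$; parabolicity requires it for $\varphi'$.) If
(H2) fails, then $d$ is an affine function of $g$ on every subinterval
of $I$ where $d'\ne0$. Hence (H2) holds, whatever $\varphi$ is, if
$g\equiv1$ and $d$ is not constant. It also holds if $g(0)\neq0$ and
$(g'd''-g''d')(0)\ne0$, as is the case for quadratic relative
permeabilities at an intermediate saturation.

Let $\be_1,\be_2$ be the standard basis of $\R^2$. With $z=(u,p)$,
system \eqref{P} reads
\[
\partial_tz=\dv\left(A(u)\nabla z\right)+f\be_2,\qquad
A=\begin{pmatrix}a&g\\0&d\end{pmatrix}.
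\]
The matrices $A(s)$ are uniformly positive for the inner product
$\langle\xi,\xi'\rangle=\xi_1\xi_1'+K\xi_2\xi_2'$ with $K$ large, which
we use in all energy estimates. On a cylinder
$\mathcal O\times\Lambda$ we put
\[
\cE=C\left(\bar\Lambda;L^2(\mathcal O)\right)\cap
L^2\left(\Lambda;H^1_0(\mathcal O)\right).
\]
A \emph{state} of $f\in L^1(Q_T)$ is a distributional solution
$z\in\cE$ of \eqref{P}. The space $W^{2,1}_r$ consists of the functions
with $z,\nabla z,\nabla^2z,\partial_tz\in L^r$. We set
$r_0=2(n+2)/(n+4)$, so that $1<r_0<r_*$, and
\[
X=\left\{v:\R^n\to\R^2 \;:\; \|v\|_X:=\|e^{|x|}v\|_2<\infty\right\}.
\]
Functions on a subdomain are extended by zero.

\subsection{Energy Estimate}

We shall meet linear systems of the form
\begin{equation}
\label{eq:lin}
\partial_tv=\dv\left(\cA\nabla v+Bv_1\right),
\end{equation}
where $v=(v_1,v_2)$, the measurable matrix $\cA(x,t)$ takes its values
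in $A(\R)$, and $B(x,t)\in\R^{2\times n}$. If $z$ and $\tilde z$ solve
the equations of \eqref{P} with the same control, then $v=z-\tilde z$
solves \eqref{eq:lin} with
\begin{equation}
\label{eq:diff}
\cA=A(u),\qquad B=\int_0^1A'(\tilde u+sv_1)\,ds\;\nabla\tilde z .
\end{equation}
The \emph{linearized system} at $z$ is \eqref{eq:lin} with $\cA=A(u)$
and $B=A'(u)\nabla z$. With $Z=(U,P)\in L^2(Q_T)^2$, the \emph{adjoint
system} of \cite{ST2} is
\begin{equation}
\label{eq:adj}
\begin{gathered}
\partial_t\zeta+\dv\left(A(u)^{T}\nabla\zeta\right)
-\left(A'(u)\nabla z:\nabla\zeta\right)\be_1=z-Z,\\
\zeta|_{\partial\Omega}=0,\qquad\zeta|_{t=T}=0 .
\end{gathered}
\end{equation}

\begin{lemma}
\label{lem:energy}
Let $\Lambda$ be bounded and let $B\in L^\infty$ or $B\in L^{n+2}$.
System \eqref{eq:lin} on $\mathcal O\times\Lambda$, with $\dv F+h$
added to its right-hand side and with initial value $v^0$, has a unique
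solution in $\cE$, and
\[
\sup_t\|v(t)\|_2+\|\nabla v\|_2\le
C\left(\|v^0\|_2+\|F\|_2+\|h\|_{r_0}\right)
\]
whenever the right-hand side is finite. The constant depends only on
$n$, (H1), $|\Lambda|$ and the norm of $B$. If $B\in L^\infty$ and
$F=h=0$, then also $\sup_t\|v(t)\|_X\le C\|v^0\|_X$.
\end{lemma}

This is the usual energy method \cite[Ch.~III]{LSU}. For
$B\in L^{n+2}$ one uses $\cE\subset L^{2(n+2)/n}$ and divides $\Lambda$
into intervals on which $B$ is small. For the last assertion one tests
with $e^{2\min(|x|,R)}v$ and lets $R\to\infty$.

\subsection{Regularity of States}

Let $K_R=\{|x'-x|<R\}\times(t-R^2,t)$ denote any cylinder with $R\le1$
and $t\le T$.

\begin{lemma}
\label{lem:reg}
Let $z$ be a state of $f$.
\begin{enumerate}
\item[(i)] If $f\in L^{r_*}(Q_T)$, then $\nabla z\in L^{n+2}(Q_T)$.
\item[(ii)] There is $\alpha>0$ with the following property. If
\[
R^{-n}\int_{K_R}|\nabla z|^2+
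\sup_{K_R}\left(R^2|f|+R^3|\nabla f|+R^4|\partial_tf|\right)\le L,
\]
then, after parabolic rescaling to $R=1$, the functions $\nabla z$,
$\nabla^2z$ and $\partial_tz$ have $C^{\alpha,\alpha/2}$ norm at most
$C(L)$ on the part of $K_{R/2}$ lying over $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a scalar equation
$\partial_tw-\dv(\mathsf a\nabla w)=\dv F+h$ with zero data, where
$\mathsf a$ lies between two positive constants. Compare $w$ in $K_R$
with the solution of the homogeneous equation having the same boundary
values, and apply to the latter the interior and boundary De
Giorgi--Nash estimates \cite[Ch.~III, \S10]{LSU}. This gives
Campanato's inequality
\begin{equation}
\label{eq:camp}
\int_{K_\rho}|\nabla w|^2\le
C\Big(\frac\rho R\Big)^{n+4\alpha}\int_{K_R}|\nabla w|^2
+C\int_{K_R}|F|^2+CR^n\|h\|^2_{r_*,K_R}
\end{equation}
for $\rho\le R$ and some $\alpha\in(0,1/2)$. We iterate
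\eqref{eq:camp} first for $p$, and then for $u$ with $F=g(u)\nabla p$.

In case (i) the result is that $\rho^{-n}\int_{K_\rho}|\nabla z|^2\to0$
as $\rho\to0$, uniformly in the centre. By Poincar\'e's inequality,
$a(u)$ and $d(u)$ have vanishing mean oscillation in $x$, the
oscillation being averaged over cylinders. For such $\mathsf a$, and
$h=0$, it is proved in \cite{DK} that $F\in L^q$ implies
$\nabla w\in L^q$, for $2\le q<\infty$. The solution $p^0$ of the heat
equation with source $f$ and zero data lies in $W^{2,1}_{r_*}$, so
$\nabla p^0\in L^{n+2}$. We apply the quoted result to $p-p^0$ and then
to $u$.

In case (ii), with $R=1$, the result is
$\int_{K_\rho}|\nabla z|^2\le C(L)\rho^{n+2\alpha}$ for small cylinders
centred in $K_{3/4}$. By the Poincar\'e inequality for solutions and
Campanato's criterion, $u$ is H\"older continuous there. Schauder
estimates in divergence form now bound the H\"older norm of $\nabla p$
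and then that of $\nabla u$. The estimates in non-divergence form,
applied in the same order, finish the proof.
\end{proof}

\subsection{Existence and Uniqueness of States}

We call \eqref{P} \emph{decoupled} if $g(0)=0$, or $d$ is constant on
$I$, or there are constants $c,\mu$ such that $a=c$ and $d=c+\mu g$ on
$I$.

\begin{theorem}
\label{thm:pos}
Assume (H1).
\begin{enumerate}
\item[(i)] Every $f\in L^{r_*}(Q_T)$ has exactly one state, and the map
$f\mapsto z$ is continuous from $L^{r_*}$ to $\cE$. The linearized and
adjoint systems at $z$ are uniquely solvable in $\cE$.
\item[(ii)] If \eqref{P} is decoupled, every $f\in L^1(Q_T)$ has at
most one state.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Existence follows by freezing $u$ in $A(u)$ and using
Lemma~\ref{lem:energy}, the Aubin--Lions lemma and Schauder's fixed
point theorem in $L^2(Q_T)$. By Lemma~\ref{lem:reg}, the coefficient
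$B$ in \eqref{eq:diff} and the coefficient $A'(u)\nabla z$ lie in
$L^{n+2}$. The other assertions follow from Lemma~\ref{lem:energy},
whose proof applies equally to \eqref{eq:adj}.

(ii) Let $\nabla h\in L^2$ and $\mathsf a\in\{a,d\}$. The equation
\begin{equation}
\label{eq:scalar}
\partial_tu=\dv\left(\mathsf a(u)\nabla u+g(u)\nabla h\right)
\end{equation}
obeys the comparison principle. Indeed, if $u\le\tilde u$ on the
parabolic boundary, test the difference of the equations with
$\min\{(u-\tilde u)^+/\delta,1\}$. After Young's inequality the error
is at most $C\delta(\|\nabla\tilde u\|_2^2+\|\nabla h\|_2^2)$, and
$\delta\to0$ gives $u\le\tilde u$. The zeros of $g$ are constant
solutions. Hence every state has $u=0$ if $g(0)=0$, which determines
$p$, and has values $u\in\bar I$ otherwise. If $d$ is constant on $I$,
take $h=p$ and $\mathsf a=a$. In the remaining case take $h=p-\mu u$
and $\mathsf a=d$. In both cases $h$ solves a linear heat equation with
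source $f$, and $u$ solves \eqref{eq:scalar}. So $h$ and $u$ are
unique.
\end{proof}


\section{Main Results}
\label{sec:MR}

Any smooth solution of the first equation of \eqref{P} solves the
second one for some $f$. There are many such solutions. Let $u_*\in I$,
and let $\Theta(x,t)$ be a smooth compactly supported vector field,
radially symmetric about some point, such that $u_*+\dv\Theta$ has its
values in $I$. Then
\begin{equation}
\label{eq:radial}
u=u_*+\dv\Theta,\qquad
\nabla p=\frac{\partial_t\Theta-a(u)\nabla u}{g(u)}
\end{equation}
defines a solution of the first equation with $p$ smooth and compactly
supported, because the last field is again radial.

A \emph{loop} at $u_*$ on a bounded open interval $\Lambda$ is a
solution $z=u_*\be_1+\mathring z$ of the first equation of \eqref{P}
with $\mathring z\in C_c^\infty(\R^n\times\Lambda)$. Loops on adjacent
intervals can be concatenated. We denote by $\cP_\Lambda(\cA,B)$ the
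operator on $L^2(\R^n)^2$ that takes the initial value of a solution of
\eqref{eq:lin} on $\R^n\times\Lambda$ to its final value. The
\emph{propagator} of a loop is $\cP_\Lambda(A(u),A'(u)\nabla z)$.

\subsection{An Unstable Loop}

\begin{theorem}
\label{thm:loop}
Assume (H1) and (H2). There are $u_*\in I$ and a loop at $u_*$ on
$(1,4)$, with propagator $\cP$, such that the operator
$(\cM v)(x)=(\cP v)(2x)$ satisfies
\begin{equation}
\label{eq:eig}
\int\cM v\cdot\zeta_0=\lambda_0\int v\cdot\zeta_0
\qquad\text{for all } v\in L^2(\R^n)^2,
\end{equation}
for some nonzero $\zeta_0\in L^2(\R^n;\mathbb C^2)$ and some
$\lambda_0\in\mathbb C$ with $|\lambda_0|>1$.
\end{theorem}

The proof needs three lemmas. The first computes the effect of a small
fast wave, the second identifies drifts that loops can imitate, and the
third finds an unstable one among them. We write $D=A(u_*)$.

\begin{lemma}
\label{lem:avg}
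Let $\Sigma\subset\R^n\times\Lambda$ be compact, let $\sigma$ be a real
smooth function supported in $\Sigma$, and let $\ell(x)$ be smooth with
$|\nabla\ell|=1$ near the support of $\sigma$. Fix $\omega\in\R$,
$A_1\in\R^{2\times2}$ and $\bh\in\mathbb C^2$, and put
$\theta=\ell(x)/\eps-\omega t/\eps^2$. Suppose that $\cA_\eps-D$ and
$B_\eps$ vanish outside $\Sigma$ and that
\[
\cA_\eps=D+\eps^{1/2}\sigma\cos\theta\,A_1+O(\eps),\qquad
B_\eps=\eps^{-1/2}\sigma\re(\bh e^{i\theta})\otimes\nabla\ell+E_\eps,
\]
where $O(\eps)$ is uniform and $E_\eps$ is bounded and converges to $E$
weakly-$*$ in $L^\infty$. Then
$\cP_\Lambda(\cA_\eps,B_\eps)\to\cP_\Lambda(D,B_0)$ in operator norm as
$\eps\to0$, where
\begin{equation}
\label{eq:eff}
B_0=E+\frac{\sigma^2}{2}\re\left(iA_1\bc+c_1\bar\bh\right)
\otimes\nabla\ell,\qquad \bc=i(D-i\omega)^{-1}\bh .
\end{equation}
Moreover, $\cP_\Lambda(D,B_0)-\cP_\Lambda(D,0)$ is compact.
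\end{lemma}

\begin{proof}
Let $\Lambda=(0,\tau)$. Take a sequence $\eps\to0$ and solutions
$v^\eps$ whose initial values have norm at most $1$ and converge weakly
to $v^0$. Write
\[
\partial_tv^\eps-D\Delta v^\eps=\dv F_\eps,\qquad
F_\eps=(\cA_\eps-D)\nabla v^\eps+B_\eps v^\eps_1 .
\]

\emph{Step 1: bounds.} Let $\|\cdot\|_{(t)}$ be the norm of
$L^2(\R^n\times(0,t))$. Testing with $v^\eps$ gives
\begin{equation}
\label{eq:rough}
\|\nabla v^\eps\|_{(t)}\le C\left(1+\eps^{-1/2}\|v^\eps\|_{(t)}\right).
\end{equation}
Choose $\varrho_0\in C_c^\infty(\R^n)$ with integral $1$, put
$\varrho=(1+\Delta)\varrho_0$, and let $S$ be convolution with
$\eps^{-n}\varrho(\cdot/\eps)$. The Fourier transform of $\varrho$
vanishes on the unit sphere. By Taylor's formula,
$S(\sigma e^{i\theta}\nabla\ell)=O(\eps)$, and so $|SB_\eps|\le C$.
For any $v\in H^1$,
\[
\|v-Sv\|_2\le C\eps\|\nabla v\|_2,\qquad
\|S(B_\eps v_1)-(SB_\eps)v_1\|_2\le C\eps^{1/2}\|\nabla v\|_2 .
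\]
Together with \eqref{eq:rough}, these give for small $\eps$
\[
\|v^\eps\|_{(t)}\le C\left(1+\|Sv^\eps\|_{(t)}\right),\qquad
\|SF_\eps\|_{(t)}\le C\left(1+\|Sv^\eps\|_{(t)}\right).
\]
Since $(\partial_t-D\Delta)Sv^\eps=\dv SF_\eps$, Gronwall's lemma
bounds $Sv^\eps$ in $L^2(\Lambda;H^1)\cap H^1(\Lambda;H^{-1})$.
Consequently $\eps^{1/2}\nabla v^\eps$ is bounded in $L^2$ and
$v^\eps-Sv^\eps\to0$ in $L^2$. Along a subsequence, $v^\eps\to v$ in
$L^2_{\rm loc}$, where $v\in\cE$ and $v(0)=v^0$.

\emph{Step 2: the limit flux.} We work near the support of $\sigma$,
and limits are taken in distributions. We have
$\nabla(\eps^{1/2}e^{-i\theta}v^\eps)\to0$. So along a further
subsequence there is $W\in L^2$ with
\[
\eps^{-1/2}e^{-i\theta}v^\eps\to W,\qquad
\eps^{1/2}e^{-i\theta}\nabla v^\eps\to iW\otimes\nabla\ell .
\]
Testing the system with $\eps^{3/2}e^{-i\theta}\chi$, where
$\chi\in C_c^\infty$, we find
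\[
-i\omega W=-DW+\tfrac i2\sigma v_1\bh,\qquad\text{that is,}\qquad
W=\tfrac12\sigma v_1\bc .
\]
Therefore, on all of $\R^n\times\Lambda$,
\[
F_\eps\to Ev_1+\sigma\re\left(iA_1W+W_1\bar\bh\right)\otimes\nabla\ell
=B_0v_1 ,
\]
and $v$ solves \eqref{eq:lin} with the coefficients $D,B_0$.

\emph{Step 3: convergence in norm.} Put $\cP_0=\cP_\Lambda(D,0)$. Then
\[
v^\eps(\tau)-\cP_0v^\eps(0)=\int_0^\tau e^{(\tau-t)D\Delta}\dv F_\eps\,dt .
\]
The $F_\eps$ are supported in $\Sigma$, so they converge in some space
$H^{-m}(\R^{n+1})$. As $\Sigma$ stays away from $t=\tau$, the integral
converges strongly in $L^2$, with limit
$(\cP_\Lambda(D,B_0)-\cP_0)v^0$. Applied to the constant sequence of
coefficients $(D,B_0)$, with $\sigma=0$, this shows that
$\cP_\Lambda(D,B_0)-\cP_0$ is compact. Subtracting the two statements,
we get $(\cP_\Lambda(\cA_\eps,B_\eps)-\cP_\Lambda(D,B_0))v^\eps(0)\to0$
strongly. The initial values were arbitrary, so the convergence holds
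in norm.
\end{proof}

By Lemma~\ref{lem:energy}, for $B$ and $\tilde B$ in a bounded subset
of $L^\infty$,
\begin{equation}
\label{eq:lip}
\|\cP_\Lambda(D,B)-\cP_\Lambda(D,\tilde B)\|\le
C\|B-\tilde B\|_{L^2(\Lambda;L^\infty)} .
\end{equation}
We may therefore cut off $B$ near the ends of $\Lambda$, and the case
$\sigma=0$ of Lemma~\ref{lem:avg} yields:
\begin{description}
\item[(W)] If $B_j\to B$ weakly-$*$ in $L^\infty(\R^n\times\Lambda)$ and
the $B_j$ vanish for $x$ outside a fixed ball, then
$\cP_\Lambda(D,B_j)\to\cP_\Lambda(D,B)$ in norm.
\end{description}
We call a field $b\in L^\infty(\R^n\times(1,4);\R^n)$ a \emph{drift} if
it tends to zero uniformly as $|x|\to\infty$.

\begin{lemma}
\label{lem:real}
Assume (H1) and (H2). There are $u_*\in I$ and a nonzero
$\bmm\in\R^2$, not an eigenvector of $D$, such that for every drift $b$
the operator $\cP_{(1,4)}(D,\bmm\otimes b)$ is a norm limit of
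propagators of loops at $u_*$.
\end{lemma}

\begin{proof}
For $u_*\in I$, let $\cB$ be the set of bounded $B$ on
$\R^n\times(1,4)$, with bounded support, such that for every interval
$\Lambda\subset(1,4)$ the operator $\cP_\Lambda(D,B)$ is a norm limit
of propagators of loops on $\Lambda$. This set is closed under the
convergence in (W). By concatenation, switching finitely many times
between elements of $\cB$ gives an element of $\cB$. Rapid switching
then shows that $\cB$ is convex. In particular, if $\cB$ contains a
family that is invariant under multiplication by real numbers, it
contains the span of that family.

\emph{Step 1: radial waves.} Let $\ell=|x-x_1|$ for some point
$x_1\in\R^n$, and let $\sigma\in C_c^\infty(\R^n\times\Lambda)$ be
radial about $x_1$ and vanish near $x_1$. For small $\eps$, formula
\eqref{eq:radial} with $\Theta=\eps^{3/2}\sigma\sin\theta\,\nabla\ell$
defines a loop, and
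\begin{gather*}
u=u_*+\eps^{1/2}\sigma\cos\theta+O(\eps^{3/2}),\qquad
\nabla u=-\eps^{-1/2}\sigma\sin\theta\,\nabla\ell+O(\eps^{1/2}),\\
\partial_t\Theta=-\omega\eps^{-1/2}\sigma\cos\theta\,\nabla\ell
+O(\eps^{3/2}).
\end{gather*}
Put $\bn=(g',d')$ and $\bk=\bn/g$. By \eqref{eq:radial},
\[
A'(u)\nabla z=\bk(u)\otimes\partial_t\Theta
+(a'\be_1-a\bk)(u)\otimes\nabla u .
\]
From now on the coefficients are evaluated at $u_*$.
Lemma~\ref{lem:avg} applies with
\[
A_1=A',\qquad \bh=ia'\be_1-(\omega+ia)\bk,\qquad
E=-\tfrac12\omega\sigma^2\,\bk'\otimes\nabla\ell .
\]
The system $(D-i\omega)\bc=(a-i\omega)\bk-a'\be_1$ has the solution
\[
c_1=k_1-\frac{a'}{a-i\omega}-\frac{d'}{d-i\omega},\qquad
c_2=\frac{a-i\omega}{d-i\omega}\,k_2 .
\]
Using $A'\bc=a'c_1\be_1+gc_2\bk$ and then the first row of that system,
we get
\[
\re\left(iA'\bc+c_1\bar\bh\right)
=\re\left[i\left(gc_2+(a+i\omega)c_1\right)\right]\bk
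=\omega\left(k_1-2\re c_1\right)\bk .
\]
Since $\bk'+k_1\bk=\bn'/g$, formula \eqref{eq:eff} becomes
$B_0=\sigma^2\ba(\omega)\otimes\nabla\ell$, where
\[
\ba(\omega)=\frac\omega g\Big(\gamma(\omega)\bn-\frac12\bn'\Big),\qquad
\gamma(\omega)=\frac{aa'}{a^2+\omega^2}+\frac{dd'}{d^2+\omega^2}.
\]
These fields belong to $\cB$: to treat a smaller time interval, cut off
$\sigma$ in time and use (W). As $\ba$ is odd in $\omega$, their span
lies in $\cB$ too.

Let $\cV$ be the span of the vectors $\ba(\omega)$. Every function of
the same kind as $\sigma$ is a difference of two squares of such
functions. Hence $\bmm\otimes\nabla\Phi\in\cB$ if $\bmm\in\cV$ and
$\Phi$ is a finite sum of test functions, each radial about some point
and constant in $x$ near it. Mollify with a radial kernel that is
constant near the origin, and replace the convolution by Riemann sums.
This gives
\begin{equation}
\label{eq:grad}
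\bmm\otimes\nabla\Phi\in\cB\qquad\text{for all }\bmm\in\cV,\
\Phi\in C_c^\infty(\R^n\times(1,4)).
\end{equation}

\emph{Step 2: choice of $u_*$ and $\bmm$.} The condition in (H2) holds
on an open interval. At a point of this interval, $\gamma\equiv0$
forces $a=d$ and $a'=-d'\ne0$, which cannot hold on a whole interval.
So there is a subinterval $I_0$ at whose points $\gamma\not\equiv0$.
Since $\gamma(\omega)\to0$ as $\omega\to\infty$, we have
$\cV=\operatorname{span}\{\bn,\bn'\}$ for $u_*\in I_0$.

Suppose that, for all $u_*\in I_0$, every nonzero vector of $\cV$ is an
eigenvector of $D$. As $g\neq0$, the matrix $D$ is not scalar, so $\cV$
is a line. Thus $\bn'$ is parallel to $\bn$, and $g'/d'$ is constant on
$I_0$. Since $\bn$ is an eigenvector and $d'\neq0$, we also have
$(d-a)g'=gd'$. It follows that $(d-a)/g=d'/g'$ is a constant $\mu$, and
then $a'=d'-\mu g'=0$. This contradicts (H2). We fix $u_*\in I_0$ and a
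nonzero $\bmm\in\cV$ that is not an eigenvector.

\emph{Step 3: arbitrary drifts.} Let now $\ell$ be one of the $n$
coordinate functions and let $\sigma$ be any test function. Take
$\Phi=\eps^{1/2}\sigma\sin\theta$ in \eqref{eq:grad} and apply
Lemma~\ref{lem:avg} with $A_1=0$, $\bh=\bmm$ and $E=0$. We obtain
\[
-\tfrac12\omega\left[(D^2+\omega^2)^{-1}\bmm\right]_1\,
\sigma^2\,\bmm\otimes\nabla\ell\in\cB .
\]
The numerical factor is odd in $\omega$. If it vanished identically,
expansion at $\omega=\infty$ would give $m_1=0$ and
$(D^2\bmm)_1=g(a+d)m_2=0$, that is, $\bmm=0$. Taking spans, we conclude
that $\bmm\otimes b\in\cB$ for all $b\in C_c^\infty$. By (W) the same
holds for bounded $b$ with bounded support, and \eqref{eq:lip} gives
the assertion for all drifts.
\end{proof}

\begin{lemma}
\label{lem:drift}
Let $u_*\in I$ and suppose that $\bmm\ne0$ is not an eigenvector of
$D$. There are a drift $b$ and a nonzero $\zeta_1\in L^2(\R^n)^2$ such
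that $\cM_bv=(\cP_{(1,4)}(D,\bmm\otimes b)v)(2\,\cdot)$ satisfies
\[
\int\cM_bv\cdot\zeta_1=\sqrt2\int v\cdot\zeta_1
\qquad\text{for all }v\in L^2(\R^n)^2 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a scalar equation.} The equation adjoint to
\eqref{eq:lin} with coefficients $D,\bmm\otimes b$ is
\[
\partial_t\zeta+D^T\Delta\zeta=\left(b\cdot\nabla(\bmm\cdot\zeta)\right)\be_1 .
\]
For $\zeta=(\partial_t\psi+d\Delta\psi,\,-g\Delta\psi)$ the second
component holds identically. The first one becomes
\begin{equation}
\label{eq:psi}
\cL\psi=b\cdot\nabla\cH\psi,\qquad
\cL=(\partial_t+a\Delta)(\partial_t+d\Delta),\quad
\cH=m_1\partial_t+\nu\Delta,
\end{equation}
where $\nu=dm_1-gm_2$. The assumption on $\bmm$ says that
$\nu\ne dm_1$ and $\nu\ne am_1$.

Put $k=n/2-1/4$ and $\kappa=k-1/2$. We seek
$\psi=t^{-\kappa}\Psi(x/\sqrt t)$, and write $\cL\Psi$ and $\cH\Psi$
for the values of $\cL\psi$ and $\cH\psi$ at $t=1$. Thus
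$\cH\Psi=\nu\Delta\Psi-m_1(\kappa+\frac12y\cdot\nabla)\Psi$. Equation
\eqref{eq:psi} is solved by
\begin{equation}
\label{eq:b}
b=\cL\psi\,\frac{\nabla\cH\psi}{|\nabla\cH\psi|^2},
\end{equation}
and this is a drift provided that
\begin{equation}
\label{eq:need}
|\cL\Psi(y)|\le C(1+|y|)^{-1}|\nabla\cH\Psi(y)|\qquad\text{on }\R^n .
\end{equation}

\emph{Step 2: a profile with two critical points.} Start from
$\Psi^0=y_1(s+|y|^2)^{-k}$ with $s$ large. A direct computation shows
that, in the variables $Y=y/\sqrt s$ and $q=|Y|^2$, the function
$\cH\Psi^0$ is a nonzero multiple of
\[
Y_1\phi(q),\qquad \phi(q)=\frac{l+q}{(1+q)^{k+2}},\qquad
l=1+\frac{4\nu(k+1)}{m_1s+\nu}.
\]
For large $s$ we have $l\ge1/2$, whether or not $m_1=0$, and then
$\phi>0>\phi'$. So the critical points lie on the $Y_1$-axis, where
$\phi+2q\phi'=0$, that is,
\[
(1+q)(l+3q)-2(k+2)q(l+q)=0 .
\]
This quadratic has a positive constant term and a negative leading
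coefficient, hence exactly one positive root, which is simple. Thus
$\cH\Psi^0$ has exactly two critical points: a nondegenerate maximum
$y_0\ne0$ on the first axis, and the minimum $-y_0$. For large $|y|$ we
have $|\nabla\cH\Psi^0|\ge c|y|^{-2k-2}$, because the gradient of
$y_1|y|^{-2k-2}$ has no zeros, while $|\cL\Psi^0|\le C|y|^{-2k-3}$.
Hence \eqref{eq:need} holds outside any neighbourhood of $\pm y_0$.

Fix a small ball $\mathcal O$ centred at $y_0$ in which
\begin{equation}
\label{eq:star}
(y-y_0)\cdot\nabla\cH\Psi^0\le-c|y-y_0|^2 .
\end{equation}
It suffices to add to $\Psi^0$ a function in $C_c^\infty(\mathcal O)$
in such a way that \eqref{eq:star} survives with $c/2$ and
$\cL\Psi(y_0)=0$. The odd reflection of this correction then does the
same at $-y_0$, and \eqref{eq:need} follows.

\emph{Step 3: the correction.} Let $\chi$ be a smooth nonincreasing
function on $[0,\infty)$, equal to $1$ near $0$ and with compact
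support.

If $\nu=0$, put $\Psi_\delta=|y-y_0|^4\chi(|y-y_0|/\delta)$. Then
$\cL\Psi_\delta(y_0)=8n(n+2)ad$ and
$|\nabla\cH\Psi_\delta|\le C\delta|y-y_0|$. A fixed multiple of
$\Psi_\delta$, with $\delta$ small, is the required correction.

If $\nu\ne0$, division by $\cH$ gives constants $\mu_j$ with
\begin{equation}
\label{eq:div}
\cL=\mu_0\partial_t^2+(\mu_1\partial_t+\mu_2\Delta)\cH,\qquad
\mu_0=\nu^{-2}(\nu-am_1)(\nu-dm_1)\ne0 .
\end{equation}
Let $\Gamma$ be the fundamental solution of $\Delta$. Away from the
origin, $\partial_1^2\Gamma(x)=\Pi(x/|x|)|x|^{-n}$, where
$\Pi(\vartheta)=(1-n\vartheta_1^2)/|S^{n-1}|$ has mean zero. For
$\xi\in\R$ put
\[
G(x)=\chi\left(|x|e^{-\xi\Pi(x/|x|)}\right).
\]
Then $G\in C_c^\infty$, $G=1$ near $0$, and $x\cdot\nabla G\le0$. In
polar coordinates,
\begin{equation}
\label{eq:pv}
\partial_1^2(\Gamma*G)(0)
=\frac1n+\mathrm{p.v.}\!\int\frac{\Pi(x/|x|)}{|x|^n}G(x)\,dx
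=\frac1n+\xi\int_{S^{n-1}}\Pi^2 .
\end{equation}
We may assume $\mathcal O$ so small that the Dirichlet problem for the
elliptic operator $\cH$ is uniquely solvable in it. Let
$\cH\Psi_\delta=G_\delta:=G((\cdot-y_0)/\delta)$ in $\mathcal O$, with
$\Psi_\delta=0$ on $\partial\mathcal O$. As $\delta\to0$, $G_\delta$
tends to zero in every Lebesgue space with finite exponent. Hence
$\Psi_\delta\to0$ in $C^{1,1/2}(\bar{\mathcal O})$, and in $C^\infty$
away from $y_0$. The function $\nu\Psi_\delta-\Gamma*G_\delta$ tends to
zero uniformly in $\mathcal O$, and its Laplacian tends to zero in
$C^{1/2}$. By the interior Schauder estimate,
$\nu\partial_1^2\Psi_\delta(y_0)$ tends to the number \eqref{eq:pv}.
Since $\cH\Psi_\delta=1$ near $y_0$, identity \eqref{eq:div} gives
\[
\lim_{\delta\to0}\cL\Psi_\delta(y_0)=
\frac{\mu_0|y_0|^2}{4\nu}\Big(\frac1n+\xi\int_{S^{n-1}}\Pi^2\Big)
-\mu_1(\kappa+1).
\]
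Choose $\xi$ so that this limit is nonzero and
$M_\delta=-\cL\Psi^0(y_0)/\cL\Psi_\delta(y_0)$ is nonnegative for small
$\delta$. Let $\chi_0\in C_c^\infty(\mathcal O)$ be equal to $1$ near
$y_0$, and add $M_\delta\chi_0\Psi_\delta$ to $\Psi^0$. Then
$\cL\Psi(y_0)=0$. The function $\cH\Psi^0$ changes by
$M_\delta G_\delta$, which preserves \eqref{eq:star}, and by a term
supported in a fixed annulus which tends to zero in $C^1$. For small
$\delta$ this is the required correction.

\emph{Step 4: the eigenvalue.} Define $b$ by \eqref{eq:b} and put
$\zeta_1=\zeta(\cdot,1)$. This function is smooth, it is nonzero since
$\bmm\cdot\zeta_1=\cH\Psi$, and it is $O(|x|^{-n-1/2})$ together with
its derivatives. The integral $\int v(t)\cdot\zeta(t)$ is constant
along solutions of \eqref{eq:lin}, and
$\zeta(2x,4)=2^{-n-1/2}\zeta_1(x)$. Hence
$\int v(1)\cdot\zeta_1=2^{-1/2}\int v(2x,4)\cdot\zeta_1(x)\,dx$.
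\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loop}]
Take $u_*$ and $\bmm$ from Lemma~\ref{lem:real} and $b$ from
Lemma~\ref{lem:drift}. The operator $\cM_0$, which corresponds to zero
drift, has norm at most $2^{-n/2}$ for the inner product
$\langle\cdot,\cdot\rangle$. The difference $\cM_b-\cM_0$ is compact by
Lemma~\ref{lem:avg} and \eqref{eq:lip}. Therefore $\sqrt2$ is an
isolated eigenvalue of finite algebraic multiplicity of the transpose
of $\cM_b$. Every operator close enough in norm has an eigenvalue near
$\sqrt2$ \cite[Ch.~IV, \S3]{Kato}. By Lemma~\ref{lem:real} this applies
to the transpose of $\cM$ for a suitable loop.
\end{proof}

\subsection{Non-Uniqueness of the State}

\begin{theorem}
\label{thm:main}
Assume (H1) and (H2), and let $1\le r<r_*$. There is a dense set of
controls $\bar f\in L^r(Q_T)$, each smooth except at one point
$(x_0,t_0)\in Q_T$, for which \eqref{P} has pairwise distinct states
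$z^\eta$, $0\le\eta\le\eta_0$, with $\eta_0>0$ and the following
properties.
\begin{enumerate}
\item[(a)] Each $z^\eta$ is bounded, is a classical solution away from
$(x_0,t_0)$, and satisfies
\[
|\bar f|+|\partial_t\bar f|^{1/2}+|\partial_tz^\eta|
+|\nabla z^\eta|^2+|\nabla^2z^\eta|
\le\frac{C}{|x-x_0|^2+|t-t_0|}.
\]
In particular $\bar f$ lies in weak $L^{r_*}$, $z^\eta\in W^{2,1}_q$
for all $q<r_*$, and $\partial_t\bar f\in L^2$ if $n\ge7$.
\item[(b)] Each $z^\eta$ is the limit in $L^2(Q_T)$ of the states of a
sequence of bounded controls that converges to $\bar f$ in $L^r$.
\end{enumerate}
\end{theorem}

We fix the loop $u_*\be_1+\mathring z$ and the operator $\cM$ of
Theorem~\ref{thm:loop}. The next lemma lets us neglect both the
boundary and the nonlinearity at small scales.

\begin{lemma}
\label{lem:comp}
Let $\mathcal O_i$ be open sets such that each ball lies in
$\mathcal O_i$ for large $i$. Let $V^i\in\cE$ solve \eqref{eq:lin} on
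$\mathcal O_i\times(1,4)$, with uniformly bounded coefficients
$\cA_i,B_i$ that converge locally in measure to those of the linearized
system at the loop. If $V^i(1)\to v$ weakly in $X$, then
$V^i(2\,\cdot,4)\to\cM v$ strongly in $X$. In particular, $\cM$ is
compact on $X$.
\end{lemma}

\begin{proof}
Let $V$ solve the linearized system with $V(1)=v$. By
Lemma~\ref{lem:energy} and the Aubin--Lions lemma, $V^i\to V$ strongly
in $L^2(1,4;L^2_{\rm loc})$, while $\nabla V^i\to\nabla V$ and
$V^i(4)\to V(4)$ weakly in $L^2$. For
$0\le\chi\in C_c^\infty(\R^n\times(1,4])$, the energy identity reads
\begin{multline*}
\frac12\int\chi\langle V^i,V^i\rangle\Big|_{t=4}
+\iint\chi\langle\cA_i\nabla V^i,\nabla V^i\rangle\\
=\iint\frac12\partial_t\chi\,\langle V^i,V^i\rangle
-\langle\cA_i\nabla V^i,V^i\otimes\nabla\chi\rangle
-\langle B_iV^i_1,\nabla(\chi V^i)\rangle .
\end{multline*}
The right-hand side converges to the same expression for $V$, and both
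terms on the left are lower semicontinuous. So each of them converges,
and $V^i(4)\to V(4)$ strongly in $L^2_{\rm loc}$. Finally, $V^i(4)$ is
bounded in $X$, whereas $\|w(2\,\cdot)\|_X=2^{-n/2}\|e^{|x|/2}w\|_2$
involves a smaller weight. This makes the tails uniformly small.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $x_0=0\in\Omega$ and $r\ge r_0$.

\emph{Step 1: the control.} Choose a radial $u_1\in C_c^\infty(\R^n)$
with values in $I$ and integral zero, equal to $u_*$ near the origin.
This is possible because $I$ is an open interval containing $0$. Then
$u_1=\dv\Theta_1$ for a radial field $\Theta_1\in C_c^\infty$. Let
$\chi_1\in C_c^\infty(0,2)$ satisfy $0\le\chi_1\le1$, with $\chi_1=1$
near $t=1$. Formula \eqref{eq:radial}, with $0$ in place of $u_*$ and
$\Theta=\chi_1(t)\Theta_1(x)$, gives a compactly supported solution
$\tilde z$ of the first equation of \eqref{P}. Near $(0,1)$ it is
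constant, with first component $u_*$.

Let $f_1\in C_c^\infty(Q_T)$ be arbitrary. Its state vanishes for small
$t$. Add to this state the function $\tilde z(Lx,L^2t)$, with $L$
large. We obtain a state $\hat z$ which is constant, with first
component $u_*$, near the point $(0,t_0)$, $t_0=L^{-2}$. Its control
lies in $C_c^\infty(Q_T)$ and differs from $f_1$ by $O(L^{2-(n+2)/r})$
in $L^r$. By Lemma~\ref{lem:reg}(ii), $\hat z$ is classical up to the
boundary. For $j_1$ large, put
\[
\bar z(x,t)=\hat z(x,t)+\sum_{j>j_1}\mathring z\left(2^jx,4^j(t-t_0)\right).
\]
The $j$th term is supported in the region where $\hat z$ is constant,
at times between $t_j:=t_0+4^{-j}$ and $t_{j-1}$. Hence $\bar z$ solves
the first equation of \eqref{P}, and we define $\bar f$ by the second.
The $j$th term contributes $O(4^j)$ to $\bar f$, on a set where
$|x|^2+|t-t_0|\le C4^{-j}$. Its norm in $\cE$ is $O(2^{-jn/2})$. So
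$z^0:=\bar z$ is a state of $\bar f$ and satisfies (a). Taking $L$ and
then $j_1$ large makes $\|\bar f-f_1\|_r$ as small as we wish.

\emph{Step 2: an invariant cone.} Choose $\lambda\in(1,|\lambda_0|)$
which is not the modulus of an eigenvalue of the compact operator $\cM$
on $X$. Let $X=X^+\oplus X^-$ correspond to the spectrum outside and
inside the circle of radius $\lambda$. The space $X^+$ has finite
dimension. There are $\delta>0$ and an equivalent norm
$\|v\|=\max(\|v^+\|,\|v^-\|)$ such that
\[
\|\cM v^+\|\ge(\lambda+\delta)\|v^+\|,\qquad
\|\cM v^-\|\le(\lambda-\delta)\|v^-\| .
\]
By \eqref{eq:eig}, $\int v\cdot\zeta_0=0$ for $v\in X^-$.

There is $w=(\Delta w_1,w_2)$, with $w_1,w_2\in C_c^\infty$ radial
about a common point, such that $\int w\cdot\zeta_0\ne0$. Otherwise the
second component of $\zeta_0$ would vanish and the first would be a
harmonic function in $L^2$, giving $\zeta_0=0$. Thus $w^+\ne0$. After
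multiplying the norm of $X^-$ by a small constant, we may assume that
$w$ is an interior point of the cone
$\mathcal K=\{\|v^-\|\le\|v^+\|\}$.

Suppose that $z\in\cE$ solves the equations of \eqref{P} with control
$\bar f$ on $\Omega\times(t_j,t_{j-1})$. Put
$v^{(j)}(y)=(z-\bar z)(2^{-j}y,t_j)$. We claim that there are
$j_0>j_1$ and $\eta_0>0$ such that
\begin{equation}
\label{eq:step}
\|v^{(j-1)}-\cM v^{(j)}\|\le\delta\|v^{(j)}\|
\qquad\text{if } j>j_0 \text{ and } \|v^{(j)}\|\le\eta_0 .
\end{equation}
Indeed, the function
\[
V^{(j)}(y,\tau)=(z-\bar z)(2^{-j}y,t_0+4^{-j}\tau)
\]
solves \eqref{eq:lin} on $2^j\Omega\times(1,4)$, and
$v^{(j-1)}=V^{(j)}(2\,\cdot,4)$. The coefficients are given by
\eqref{eq:diff} in the rescaled variables. They are bounded
independently of $z$ and $j$, since $|\nabla\bar z|\le C2^j$ at these
times. Therefore
\begin{equation}
\label{eq:stage}
\sup_{1\le\tau\le4}\|V^{(j)}(\tau)\|_X+\|\nabla V^{(j)}\|_2
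\le C\|v^{(j)}\| .
\end{equation}
Suppose that \eqref{eq:step} fails along a sequence with $j\to\infty$
and $\|v^{(j)}\|\to0$. By \eqref{eq:stage}, $v^{(j)}\neq0$ and the
coefficients converge locally in measure to those of the loop. A
subsequence of $v^{(j)}/\|v^{(j)}\|$ has a weak limit $v$. By
Lemma~\ref{lem:comp}, both $v^{(j-1)}/\|v^{(j)}\|$ and
$\cM v^{(j)}/\|v^{(j)}\|$ converge to $\cM v$, a contradiction.

It follows from \eqref{eq:step} that, for $j>j_0$,
\begin{equation}
\label{eq:cone}
v^{(j)}\in\mathcal K,\ \|v^{(j)}\|\le\eta_0\quad\Longrightarrow\quad
v^{(j-1)}\in\mathcal K,\ \|v^{(j-1)}\|\ge\lambda\|v^{(j)}\| .
\end{equation}

\emph{Step 3: bounded controls that trigger the instability.} Choose
$\Phi\in C_c^\infty(\R^n\times(0,2))$, radial about the same point as
$w$, such that $\Phi=w_1$ and
$\partial_t\Phi=a(u_*)\Delta w_1+g(u_*)w_2$ at $t=1$. Let
$u_*\be_1+\mathring z_s$ be given by \eqref{eq:radial} with
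$\Theta=s\nabla\Phi$. Then $\mathring z_s(\cdot,1)=sw+O(s^2)$ in $X$.
So there is $s_0>0$ such that $\mathring z_s(\cdot,1)$ is a nonzero
element of $\mathcal K$ for $0<s\le s_0$.

For $N$ large and $0\le s\le s_0$, define a control $f^{N,s}$ as
follows. For $t<t_N$ it is the control of
$\hat z+\mathring z_s(2^Nx,4^N(t-t_0))$, and for $t>t_N$ it is
$\bar f$. This control is bounded and depends continuously on $s$ in
$L^\infty$. Moreover $f^{N,s}\to\bar f$ in $L^r$ as $N\to\infty$,
uniformly in $s$. By Theorem~\ref{thm:pos} it has a unique state
$z^{N,s}$, which depends continuously on $s$ in $\cE$. For this state
$v^{(N)}=\mathring z_s(\cdot,1)$.

The function $m(s)=\max_{j_0\le j\le N}\|v^{(j)}\|$ is continuous, and
$m(0)=0$ by \eqref{eq:stage}. For large $N$, \eqref{eq:cone} forces
$m(s_0)>\eta_0$. Given $\eta\in[0,\eta_0]$, we can therefore choose
$s=s_N$ with $m(s_N)=\eta$, taking $s_N=0$ if $\eta=0$. By
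\eqref{eq:cone}, the corresponding state satisfies
\begin{equation}
\label{eq:size}
\|(v^{(j_0)})^+\|=\eta,\qquad \|v^{(j)}\|\le\lambda^{j_0-j}\eta
\end{equation}
for $j_0\le j\le N$.

\emph{Step 4: passage to the limit.} The states $z^{N,s_N}$ are bounded
in $\cE$ by Lemma~\ref{lem:energy}. A subsequence converges strongly in
$L^2(Q_T)$, and weakly in $L^2(\Omega)$ at each time, to a state
$z^\eta$ of $\bar f$. For $\eta=0$ the limit is $\bar z$. The
projection onto $X^+$ has finite rank, so \eqref{eq:size} holds for
$z^\eta$ and all $j\ge j_0$. Hence the $z^\eta$ are pairwise distinct,
and (b) is proved.

It remains to prove (a). By Lemma~\ref{lem:reg}(ii), $z^\eta$ is
classical away from $(0,t_0)$, with bounded derivatives for
$t\ge t_{j_0}$. For $t\le t_0$ it equals $\hat z$. Let $j>j_0$.
Estimates \eqref{eq:stage} and \eqref{eq:size}, for $j$ and $j+1$, show
that Lemma~\ref{lem:reg}(ii) applies at times in $[t_j,t_{j-1}]$ with
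$R=2^{-j-1}$ and a bound independent of $j$. So $\nabla V^{(j)}$,
$\nabla^2V^{(j)}$ and $\partial_\tau V^{(j)}$ are uniformly bounded in
$C^{\alpha,\alpha/2}$. Interpolating on unit cylinders with the
weighted bound \eqref{eq:stage}, we obtain
\[
|V^{(j)}|+|\nabla V^{(j)}|+|\nabla^2V^{(j)}|+|\partial_\tau V^{(j)}|
\le Ce^{-c|y|}
\]
for some $c>0$. In the original variables this gives (a).
\end{proof}

\begin{corollary}
\label{cor:class}
Assume (H1), and suppose that $d$ is either constant on $I$ or constant
on no subinterval of $I$; this holds if $d$ is analytic or strictly
monotone. Let $1\le r\le\infty$. Then every $f\in L^r(Q_T)$ has at most
one state if and only if $r\ge(n+2)/2$ or \eqref{P} is decoupled.
\end{corollary}

\begin{proof}
Sufficiency is Theorem~\ref{thm:pos}. If \eqref{P} is not decoupled,
then $I\ne\emptyset$, the set $\{d'\ne0\}$ is dense in $I$, and $a$ and
$(d-a)/g$ are not both constant on $I$. So (H2) holds, and
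Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{The Linearized and Adjoint Systems}

Finally, we show that the last assertion of Theorem~\ref{thm:pos}(i)
also fails below $r_*$.

\begin{theorem}
\label{thm:adj}
Assume (H1) and (H2), and let $\bar f$ and $\bar z=z^0$ be as
constructed in Theorem~\ref{thm:main}. The linearized system at
$\bar z$ has a nonzero solution $v\in\cE$ with $v(0)=0$ and
$v_1\nabla\bar z\in L^2(Q_T)$. If $Z\in L^2(Q_T)^2$ and
\begin{equation}
\label{eq:target}
\int_{Q_T}v\cdot(\bar z-Z)\,dx\,dt\ne0,
\end{equation}
then the adjoint system \eqref{eq:adj} at $\bar z$ has no solution in
$\cE$, and in particular none in $W^{2,1}_2(Q_T)^2$.
\end{theorem}

\begin{proof}
The function $v^\eta=(z^\eta-\bar z)/\eta$ vanishes for $t\le t_0$ and
solves \eqref{eq:lin} with the coefficients \eqref{eq:diff} of the pair
$z^\eta,\bar z$. By \eqref{eq:stage} and \eqref{eq:size}, on
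$\Omega\times(t_j,t_{j-1})$ with $j>j_0$ we have
\[
\sup_t\|v^\eta(t)\|_2+\|\nabla v^\eta\|_2+\|v_1^\eta\nabla\bar z\|_2
\le C2^{-jn/2}\lambda^{-j}.
\]
On $\Omega\times(t_{j_0},T)$ the same norms are bounded by
Lemma~\ref{lem:energy}. As $\eta\to0$, a subsequence converges weakly
to a solution $v\in\cE$ of the linearized system that obeys the same
bounds. The convergence is also weak in $L^2(\Omega)$ at each time, so
the equality in \eqref{eq:size} shows that $v(t_{j_0})\ne0$.

Suppose that $\zeta\in\cE$ solves \eqref{eq:adj}. For $t>t_0$ the
coefficients are bounded on $\Omega\times(t,T)$. Testing each system
with the solution of the other gives
\[
\int_\Omega v(t)\cdot\zeta(t)\,dx
=-\int_t^T\!\!\int_\Omega v\cdot(\bar z-Z)\,dx\,dt' .
\]
As $t\downarrow t_0$ the left-hand side tends to zero. Since $v=0$ for
$t\le t_0$, this contradicts \eqref{eq:target}.
\end{proof}


\end{document}
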